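# Learning on graphs beyond Orthonormal Representation: Optimal Margins above a Square-Root Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Shivanna and Bhattacharyya [1] bound the labelled sample complexity of graph transduction by the Lovász $\vartheta$ function, using an orthonormal representation that depends on the unknown labels. We ask which embedding is best when it must be chosen from the graph alone.

Call a binary labelling of an arbitrary vertex subset *$k$-smooth* if each vertex of the subset has fewer than $k$ oppositely labelled neighbours. Let $\alpha_k$ be the largest order of an induced subgraph with all degrees below $k$. Every unit sphere embedding has inverse squared margin at least $\alpha_k$ on some $k$-smooth labelling. We show that, on every graph of maximum degree $d$ and for every $k\ge\sqrt d$, one eigendecomposition gives an embedding that achieves $7\alpha_k$ on all such labellings. The threshold $\sqrt d$ is sharp in order, and on some graphs every orthonormal representation is worse by a factor $n^{1/2-o(1)}$.

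For every $k$, including the noiseless case $k=1$, we prove that some embedding achieves $\sqrt{10\,n\alpha_k}$. For $k=1$ this is tight up to $O(\sqrt{\log n})$. Consequently, large-margin learning of these labellings is consistent from $o(n)$ labels whenever any algorithm is.

## 1 Introduction

We consider vertex classification on a simple, undirected graph $G=(V,E)$ with $V=[n]$. A *task* $(T,\mathbf y)$ consists of a nonempty set $T\subseteq V$ and labels $\mathbf y\in\{\pm1\}^T$. The learner observes the labels on a random $S\subset T$ and predicts them on $\bar S=T\setminus S$. Taking $T=V$ gives ordinary graph transduction. Proper subsets arise, for example, when a multiclass problem is split into pairs of classes. The graph is embedded once, before $T$ and $\mathbf y$ are known, and each task is then solved by a linear classifier.

**Notation** Let $\mathbf A$ be the adjacency matrix, $d_i$ the degree of vertex $i$, $d$ the maximum degree and $\alpha(G)$ the independence number. Unit sphere embeddings $\mathbf U=[\mathbf u_1,\dots,\mathbf u_n]$ correspond to kernels $\mathbf K=\mathbf U^\top\mathbf U$ in
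$$\mathcal E_n=\{\mathbf K\succeq0:\ K_{ii}=1\ \forall i\}.$$
The value of the hard-margin SVM on a task is
$$\omega(\mathbf K,\mathbf y)=\sup_{\mathbf p\in\mathbb R_+^T}\ \sum_{i\in T}p_i-\frac12\sum_{i,j\in T}p_ip_jy_iy_jK_{ij}.\tag{1}$$
By duality, $2\omega(\mathbf K,\mathbf y)=\min\{\|\mathbf w\|_2^2: y_i\mathbf w^\top\mathbf u_i\ge1\ \forall i\in T\}$. This is the inverse squared margin, and it is infinite if the task is not separable. We write $er_{\bar S}$ for the fraction of mistakes on $\bar S$.

**Motivation** Ando and Zhang [3] argued for embedding graphs on the unit sphere. The authors of [1] took up the question of which embedding to use. They showed that the best orthonormal representation for a labelling of $V$ has $2\omega=\vartheta(G)$. That representation is built from all the labels, so a learner cannot compute it. Their substitute, the **LS** labelling [5, 4], is shown to approximate it on particular families, such as mixtures of random graphs. Later work on kernel learning [6], ranking [7] and convolutional networks [8] also builds on orthonormal representations. These results do not compare a computable embedding with all other embeddings.

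For general concept classes, no embedding need have a margin comparable to the VC dimension [9, 10]. Indefinite similarities can also be much more powerful than large-margin kernels [11]. On graphs, optimality up to logarithmic factors is known for online mistakes on labellings of all of $V$ [12], which does not identify a best embedding.

**Contributions** We determine the optimal worst-case inverse squared margin over $k$-smooth tasks within a factor $7$, for every graph and every $k\ge\sqrt d$. An explicit kernel attains this bound (Theorem 5.1). Its SVM also has optimal labelled sample complexity at constant error, up to a constant factor (Theorem 6.1).

For all $k$ we prove a sandwich theorem (Theorem 5.3). When $k=1$, it says that the optimal inverse squared margin $\mu_1(G)$ satisfies
$$\alpha(G)\ \le\ \mu_1(G)\ \le\ \min\Big\{\vartheta(G),\ \sqrt{n\,\alpha(G)}\Big\}.$$
There are graphs with $\alpha=n^{o(1)}$ and $\vartheta=n^{1-o(1)}$, so the second upper bound can improve on $\vartheta$ almost quadratically.

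We give lower bounds against all embeddings (Theorem 5.4). Under the planted clique conjecture, we show that near-optimal embeddings are hard to find when $k=1$ (Theorem 5.5). Finally, we extend the factor $7$ to convex combinations of several graphs (Theorem 7.1).

Throughout, optimality refers to the worst case over tasks with arbitrary $T$. The upper bounds cover $T=V$, but we do not claim that they are optimal for that subclass alone.

## 2 Preliminaries

**Orthonormal Representation:** [2] These are the embeddings whose kernels lie in
$$\mathcal K(G)=\{\mathbf K\in\mathcal E_n: K_{ij}=0\text{ for distinct non-adjacent } i,j\}.$$
They satisfy $\vartheta(G)=\min_{\mathbf K\in\mathcal K(G)}2\omega(\mathbf K,\mathbf 1_n)$ [5, 4].

**Gaps between $\alpha$ and $\vartheta$:** There are infinite graph families with $\alpha=n^{o(1)}$ and $\vartheta=n^{1-o(1)}$ [16], and others with $\alpha=o(n)$ and $\vartheta=\Omega(n)$ [17]. If $\alpha\le2$, then $\vartheta=O(n^{1/3})$, by a theorem of Kashin and Konyagin (see [17]).

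**Motzkin–Straus Theorem:** [15] Every $\mathbf p\in\mathbb R^n_+$ satisfies $\mathbf p^\top(\mathbf A+\mathbf I)\mathbf p\ge\|\mathbf p\|_1^2/\alpha(G)$.

## 3 Margin of Label-independent Embeddings

An embedding chosen without labels can only help if the labels are related to the edges. We use the following local assumption.

**Definition 1.** For an integer $k\ge1$, a task $(T,\mathbf y)$ is *$k$-smooth* if every $i\in T$ has fewer than $k$ neighbours $j\in T$ with $y_j\ne y_i$. A nonzero vector $\mathbf x\in\mathbb R^n$ is $k$-smooth if its signs form a $k$-smooth task on its support.

Thus $k=1$ forbids cut edges, and any task with fewer than $k$ cut edges is $k$-smooth. Smoothness is preserved when $T$ shrinks. The $k$-smooth tasks form a partial concept class in the sense of [13].

**Definition 2.** Let $\mu_k(\mathbf K)$ be the maximum of $2\omega(\mathbf K,\mathbf y)$ over $k$-smooth tasks, and let
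$$\mu_k(G)=\min_{\mathbf K\in\mathcal E_n}\mu_k(\mathbf K).$$
Let $\dim_k(G)$ be the least dimension of an embedding in which every $k$-smooth task is strictly separated by a hyperplane through the origin.

The quantity $\mu_k(G)$ is the squared margin complexity [10] of the class. Setting $x_i=p_iy_i$ in (1) and optimizing the scale gives
$$\mu_k(\mathbf K)=\sup_{\mathbf x\ k\text{-smooth}}\ \frac{\|\mathbf x\|_1^2}{\mathbf x^\top\mathbf K\mathbf x}.\tag{2}$$
Proofs marked (Suppl.) follow the references.

## 4 Graph Complexity Measures

The *$k$-independence number* $\alpha_k(G)$ is the largest size of a vertex set whose induced subgraph has maximum degree below $k$ [14]. Such a subgraph is $k$-colourable, so
$$\alpha=\alpha_1\le\alpha_k\le k\alpha.$$

**Proposition 4.1.** For every graph $G$ and every $k\ge1$,

(a) $\alpha_k(G)\le\mu_k(G)$;

(b) $\alpha_k(G)\le\dim_k(G)\le2\mu_k(G)\ln(2n)+2$;

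(c) $\min_{\mathbf K\in\mathcal K(G)}\mu_1(\mathbf K)=\vartheta(G)$. (Suppl.)

Part (c) is the sign-flipping argument of [1, Theorem 5.2] applied to cut-free tasks. It shows that improving on $\vartheta$ requires leaving $\mathcal K(G)$.

Our upper bounds use a signed, noise-tolerant form of the Motzkin–Straus theorem. For a symmetric nonnegative matrix $\mathbf W$ with zero diagonal, define
$$a(\mathbf W)=\max\Big\{|T|:\ \sum_{j\in T}W_{ij}<1\ \ \forall i\in T\Big\}.$$
In particular, $a(\mathbf A/k)=\alpha_k(G)$.

**Lemma 4.2.** Suppose $\mathbf x\in\mathbb R^n$ satisfies $\sum_{j:\,x_ix_j<0}W_{ij}\le s$ for all $i$. Then
$$\mathbf x^\top\big(\mathbf W+(2s+1)\mathbf I\big)\mathbf x\ \ge\ \frac{\|\mathbf x\|_1^2}{2a(\mathbf W)}.$$

*Proof.* We first show that
$$h(\mathbf p):=2\cdot\mathbf 1^\top\mathbf p-\mathbf p^\top(\mathbf W+\mathbf I)\mathbf p\le2a(\mathbf W)\qquad\forall\,\mathbf p\in\mathbb R_+^n.$$
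Lowering a coordinate $p_i>1$ to $1$ increases $h$, so assume $\mathbf p\in[0,1]^n$. We have $h\le h_0$, where $h_0(\mathbf p)=2\cdot\mathbf 1^\top\mathbf p-\mathbf p^\top\mathbf W\mathbf p$.

The function $h_0$ is affine in each coordinate, so its maximum on the cube is attained at the indicator of some set $T$. Choose $T$ minimal. Deleting $i\in T$ changes $h_0$ by $-2+2\sum_{j\in T}W_{ij}$, which must be negative. Hence $|T|\le a(\mathbf W)$, and $h_0\le2a(\mathbf W)$ on the cube.

Maximizing $h(\lambda\mathbf p)$ over $\lambda\ge0$ now gives
$$\mathbf p^\top(\mathbf W+\mathbf I)\mathbf p\ge\|\mathbf p\|_1^2/(2a(\mathbf W)).$$
Take $p_i=|x_i|$. Summing over ordered pairs,
$$\mathbf p^\top\mathbf W\mathbf p-\mathbf x^\top\mathbf W\mathbf x=2\sum_{x_ix_j<0}W_{ij}p_ip_j\le\sum_{x_ix_j<0}W_{ij}(p_i^2+p_j^2)\le2s\|\mathbf x\|_2^2.$$
The last two displays prove the lemma. $\square$

## 5 Max-margin Embeddings

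By Lemma 4.2, the matrix $\mathbf A/k+3\mathbf I$ has the quadratic form we want on smooth vectors. However, it need not be positive semidefinite. The **LS** labelling repairs this by shifting the spectrum, which can add as much as $d$ to the diagonal of $\mathbf A$. Deleting the negative eigenvalues adds at most $\sqrt d/2$. The latter operation is a familiar heuristic for indefinite similarities, called spectrum clipping [18].

Write $\mathbf A=\sum_r\lambda_r\mathbf v_r\mathbf v_r^\top$ with orthonormal $\mathbf v_r$, and put $\mathbf A_+=\sum_r\max(\lambda_r,0)\mathbf v_r\mathbf v_r^\top$. Define
$$\mathbf K_{clip}=\mathbf I+\frac{\mathbf A_+-\mathrm{Diag}(\mathbf A_+)}{\rho},\qquad\rho=3k+\frac{\sqrt d}{2}.\tag{3}$$

**Theorem 5.1.** For every graph $G$ and every $k\ge1$, we have $\mathbf K_{clip}\in\mathcal E_n$ and
$$\alpha_k(G)\ \le\ \mu_k(G)\ \le\ \mu_k(\mathbf K_{clip})\ \le\ \Big(6+\frac{\sqrt d}{k}\Big)\alpha_k(G).$$
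In particular, if $k\ge\sqrt d$, then $\mu_k(\mathbf K_{clip})\le7\mu_k(G)$ and
$$\alpha_k(G)\le\dim_k(G)\le14\,\alpha_k(G)\ln(2n)+2.$$

*Proof.* Since $A_{ii}=0$ and $\sum_rv_{r,i}^2=1$, the Cauchy–Schwarz inequality gives
$$(\mathbf A_+)_{ii}=\frac12\sum_r|\lambda_r|v_{r,i}^2\le\frac12\sqrt{(\mathbf A^2)_{ii}}=\frac{\sqrt{d_i}}2.$$
Therefore
$$\rho\,\mathbf K_{clip}\ \succeq\ \mathbf A_++3k\mathbf I\ \succeq\ \mathbf A+3k\mathbf I.\tag{4}$$
The first inequality shows that $\mathbf K_{clip}\succeq0$. Its diagonal entries are $1$ by construction.

For $k$-smooth $\mathbf x$, Lemma 4.2 with $\mathbf W=\mathbf A/k$ and $s=1$ yields
$$\mathbf x^\top\mathbf K_{clip}\mathbf x\ge\frac{k}{\rho}\cdot\frac{\|\mathbf x\|_1^2}{2\alpha_k}.$$
By (2), $\mu_k(\mathbf K_{clip})\le2\rho\alpha_k/k=(6+\sqrt d/k)\alpha_k$. Proposition 4.1 gives the remaining claims. $\square$

**Discussion** In a $d$-regular graph, $k=\sqrt d$ lets each vertex disagree with only about a $1/\sqrt d$ fraction of its neighbours. Allowing this small amount of noise makes the optimal embedding problem tractable on every graph. Orthonormal representations have no such guarantee.

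**Corollary 5.2.** There are infinitely many graphs on which, for all $1\le k\le\lceil\sqrt n\rceil$,
$$\mu_k(\mathbf K_{clip})\le n^{1/2+o(1)},\qquad\min_{\mathbf K\in\mathcal K(G)}\mu_k(\mathbf K)\ge n^{1-o(1)}.$$
The lower bound is witnessed by a balanced, cut-free labelling of all of $V$. (Suppl.)

### 5.1 Below the Threshold

For $k=1$, the bound of Theorem 5.1 can exceed $n$ even when $\alpha(G)=o(n)$. The next theorem has no dependence on the degree. It uses the fact that the coordinatewise product of two smooth vectors is again smooth, with at most twice as many disagreements.

**Theorem 5.3** (Sandwich theorem). For every graph $G$ on $n$ vertices and every $k\ge1$,
$$\alpha_k(G)\le\mu_k(G)\le\sqrt{10\,n\,\alpha_k(G)}.$$
Moreover, $\mu_1(G)\le\min\{\vartheta(G),\sqrt{n\,\alpha(G)}\}$.

*Proof.* By Proposition 4.1, only the two square-root bounds remain. The set $\mathcal X$ of $k$-smooth vectors with $\|\mathbf x\|_1=1$ is a finite union of simplices, hence compact. By (2) and the minimax theorem, there is a finitely supported random vector $\mathbf x\in\mathcal X$ such that $\mathbf X=\mathbb E[\mathbf x\mathbf x^\top]$ satisfies
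$$\frac1{\mu_k(G)}=\max_{\mathbf K\in\mathcal E_n}\mathrm{tr}(\mathbf K\mathbf X)=\inf\{\mathrm{tr}\,\mathbf D:\ \mathbf D\text{ diagonal},\ \mathbf D\succ\mathbf X\}.\tag{5}$$
The second equality is semidefinite programming duality.

Fix a feasible $\mathbf D=\mathrm{diag}(\delta_1,\dots,\delta_n)$ and put $\tilde{\mathbf X}=\mathbf D^{-1/2}\mathbf X\mathbf D^{-1/2}$. Then $0\preceq\tilde{\mathbf X}\preceq\mathbf I$, so $\sum_{i,j}\tilde X_{ij}^2\le n$.

Let $\mathbf x'$ be an independent copy of $\mathbf x$, and set $z_i=x_ix_i'/\delta_i$. Independence gives $\mathbb E[z_iz_j]=\tilde X_{ij}^2$. The entries of $\mathbf A/k+5\mathbf I$ are at most $5$, so
$$\mathbb E\big[\mathbf z^\top(\mathbf A/k+5\mathbf I)\mathbf z\big]\le5n.\tag{6}$$
If $z_iz_j<0$, then $x_ix_j<0$ or $x_i'x_j'<0$. Lemma 4.2 therefore applies to $\mathbf z$ with $\mathbf W=\mathbf A/k$ and $s=2$. Together with (6), it gives
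$$\mathbb E\|\mathbf z\|_1^2\le10\,n\alpha_k.$$
On the other hand, $\sum_i\mathbb E|x_i|=1$, so the Cauchy–Schwarz inequality gives
$$\mathbb E\|\mathbf z\|_1=\sum_i\frac{(\mathbb E|x_i|)^2}{\delta_i}\ge\frac1{\mathrm{tr}\,\mathbf D}.$$
Hence $\mathrm{tr}\,\mathbf D\ge(10\,n\alpha_k)^{-1/2}$, and (5) proves the general bound.

For $k=1$, we have $z_iz_j\ge0$ on every edge. The Motzkin–Straus theorem, applied to $|\mathbf z|$, gives $\|\mathbf z\|_1^2\le\alpha\,\mathbf z^\top(\mathbf A+\mathbf I)\mathbf z$. The entries of $\mathbf A+\mathbf I$ are at most $1$, so $\mathbb E\|\mathbf z\|_1^2\le n\alpha$, and the same argument applies. $\square$

This proof establishes existence. It does not give a polynomial-time construction.

### 5.2 Lower Bounds

We place independent random signs on the points of each line of a finite geometry. This way of building graphs comes from Ramsey theory [19, 20]. Here each signed line serves as a task.

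**Theorem 5.4.** Let $q$ be a sufficiently large prime power.

(a) There is a graph on $N=q^2+q+1$ vertices, with $d=\Theta(N)$, such that for every $k\ge1$,
$$\alpha_k\le6k+144\ln N,\qquad\mu_k\ge\frac{\sqrt N}{4\pi},\qquad\dim_k\ge\frac{\sqrt N}{40}.$$
The disjoint union of $c$ copies of this graph has $\mu_k\ge c\sqrt N/(4\pi)$.

(b) There is a graph on $N=(q+1)(q^2+1)$ vertices with $\alpha\le2$ and $\mu_1\ge N^{1/3}/(4\pi)$. (Suppl.)

**Discussion** Part (a) gives $\mu_k/\alpha_k=\Omega\big(\sqrt d/(k+\log d)\big)$. Thus the factor in Theorem 5.1 has the right order for all $k\ge\log d$. When $k=o(\sqrt d)$, no embedding of these graphs achieves $O(\alpha_k)$.

The disjoint unions have $\mu_1=\Omega(\sqrt{n\alpha/\log n})$, which nearly matches Theorem 5.3. By (b), the worst case of $\mu_1$ over graphs with $\alpha\le2$ is $\Theta(n^{1/3})$. For that class, Lovász's embedding has the optimal worst-case order.

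The *planted clique conjecture* states the following for every fixed $0<\delta<1/2$. No randomized polynomial-time test distinguishes, with error tending to zero, $G(N,1/2)$ from $G(N,1/2)$ with a randomly planted clique of size $\lfloor N^{1/2-\delta}\rfloor$.

**Theorem 5.5.** Fix $0<\varepsilon<1/4$.

(a) For $k=1$, and also for $k=\lceil\sqrt n\rceil$, approximating the number $\mu_k(G)$ within $n^{1/2-\varepsilon}$ is NP-hard.

(b) Under the planted clique conjecture, no randomized polynomial-time algorithm with outputs $\mathbf K\in\mathcal E_n$ achieves $\mu_1(\mathbf K)\le n^{1/4-\varepsilon}\mu_1(G)$ with probability at least $2/3$ on every graph. (Suppl.)

At $k=\lceil\sqrt n\rceil$, a near-optimal embedding is therefore easy to find, although its worst-case margin is hard to estimate. Unless P = NP, no efficiently computable graph parameter, including $\vartheta$, characterizes the optimal margin.

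## 6 Consistency of Label-independent Embeddings

Let Algorithm 1 be the hard-margin SVM without bias, trained on $S$ with a kernel $\mathbf K$ fixed in advance. A zero prediction counts as a mistake.

**Theorem 6.1.** Let $(T,\mathbf y)$ be $k$-smooth with $|T|>m$, and let $S$ be a uniformly random $m$-subset of $T$. If $\mu_k(\mathbf K)<\infty$, Algorithm 1 satisfies
$$\mathbb E[er_{\bar S}]\le\frac{\mu_k(\mathbf K)}{m+1}.$$
In particular, $\mathbf K_{clip}$ gives $7\alpha_k(G)/(m+1)$ when $k\ge\sqrt d$. Conversely, if $m<\alpha_k(G)$, every algorithm has expected error at least $1/2$ on some $k$-smooth task.

*Proof.* The upper bound is the standard leave-one-out argument [22]. Fix $m+1$ vertices of $T$, and let $\mathbf p$ maximize (1) on them, with value $\omega$. Then $\sum_ip_i=2\omega\le\mu_k(\mathbf K)$.

Let $\omega_{-i}$ be the value with vertex $i$ removed. By stationarity, setting $p_i$ to zero lowers the objective by $p_i^2/2$. Hence $\omega_{-i}\ge\omega-p_i^2/2$.

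Suppose the classifier trained without $i$ errs at $i$. Adding a coordinate of value $1$ to its dual solution shows that $\omega\ge\omega_{-i}+1/2$, so $p_i\ge1$. There are therefore at most $\mu_k(\mathbf K)$ leave-one-out mistakes, and exchangeability proves the bound.

For the converse, let $T$ attain $\alpha_k(G)$. Every labelling of $T$ is $k$-smooth. Under a uniformly random labelling, the unobserved labels are independent of the observed ones. $\square$

**Corollary 6.2** (Labelled Sample Complexity). For any sequence of graphs $G_n$ on $n$ vertices and integers $k_n\ge1$, the following are equivalent.

(i) Some algorithm using $m_n=o(n)$ labels has expected error tending to zero, uniformly over $k_n$-smooth tasks with more than $m_n$ vertices.

(ii) $\alpha_{k_n}(G_n)=o(n)$.

(iii) $\mu_{k_n}(G_n)=o(n)$.

When they hold, Algorithm 1 achieves (i) with a kernel depending only on $G_n$ and $k_n$.

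*Proof.* The converse in Theorem 6.1 gives (i)⇒(ii), and Theorem 5.3 gives (ii)⇒(iii). For (iii)⇒(i), apply Theorem 6.1 to an optimal kernel, with $m_n=\lceil\sqrt{n\,\mu_{k_n}(G_n)}\rceil$. $\square$

For $k=1$, the exact condition is thus $\alpha(G)=o(n)$. By Section 2, this is strictly weaker than the condition $\vartheta(G)=o(n)$ behind the analysis in [1].

The bounds in Theorem 5.4 limit margin and dimension, and do not apply to arbitrary learners. For $k=1$, copying the label of any labelled neighbour has expected error at most $\alpha(G)/(m+1)$, because its leave-one-out failures form an independent set.

## 7 Multiple Graph Transduction

Convex combinations of graph kernels are a common way to use several views [23, 1]. Let $G^{(1)},\dots,G^{(r)}$ be graphs on $V$ with maximum degrees $d^{(l)}$, and fix positive integers $k_l\ge\sqrt{d^{(l)}}$. Let $\mathbf K^{(l)}$ be the kernel (3) of $G^{(l)}$, with $\rho$ increased to $7k_l/2$. For a probability vector $\eta$, put
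$$\mathbf W_\eta=\sum_l\eta_l\mathbf A^{(l)}/k_l,\qquad\mathbf K_\eta=\sum_l\eta_l\mathbf K^{(l)}.$$
Call a task *$\eta$-smooth* if $\sum_{j\in T:\,y_j\ne y_i}(\mathbf W_\eta)_{ij}<1$ for all $i\in T$. This includes every task that is $k_l$-smooth in each view $l$.

**Theorem 7.1.** Every $\eta$-smooth task satisfies $2\omega(\mathbf K_\eta,\mathbf y)\le7a(\mathbf W_\eta)$. For every $\mathbf K\in\mathcal E_n$, some $\eta$-smooth task satisfies $2\omega(\mathbf K,\mathbf y)\ge a(\mathbf W_\eta)$. (Suppl.)

On these tasks, no other way of combining the views improves on the convex combination by more than a factor $7$.

The gain over individual views can be large. Split $V$ into $r\ge2$ equal blocks, let view $l$ consist of a clique on block $l$, and take $k_l=k=\lceil\sqrt n\rceil$. Each view alone has $\mu_k\ge n/2$, whereas uniform weights give $a(\mathbf W_\eta)\le r^2k$.

## 8 Conclusion

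For $k$-smooth tasks with $k\ge\sqrt d$, clipping the adjacency spectrum solves the optimal embedding problem on every graph, up to a factor $7$. For all $k$, the $k$-independence number decides whether large-margin learning is possible from a vanishing fraction of the labels.

Three questions remain open for $k=1$. We do not know whether the bound $\sqrt{n\alpha}$ can be attained in polynomial time. The upper and lower extremal bounds differ by a factor $O(\sqrt{\log n})$. Under the planted clique conjecture, the best efficient approximation ratio is only located between $n^{1/4-o(1)}$ and $O(\sqrt n)$.

---

# Supplementary Material

## 1 Preliminaries

We use the following published results.

**Gordon's inequality** [24]. Let $\Sigma$ be a compact set of unit vectors. Let $\mathbf g$ be a standard Gaussian vector and $\Gamma$ a standard Gaussian matrix with $D$ rows. Then
$$\mathbb E\min_{\mathbf v\in\Sigma}\|\Gamma\mathbf v\|_2\ge\frac D{\sqrt{D+1}}-\mathbb E\max_{\mathbf v\in\Sigma}\mathbf g^\top\mathbf v.$$

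**The $\pi/2$ theorem** [25]. If $\mathbf Q\succeq0$ and $\mathbf K\in\mathcal E_N$, then
$$\mathrm{tr}(\mathbf Q\mathbf K)\le\frac\pi2\max_{\mathbf z\in\{\pm1\}^N}\mathbf z^\top\mathbf Q\mathbf z.$$

**Warren's theorem** [26]. A list of $P$ real polynomials of degree at most $2$ in $v\le P$ variables has at most $(8eP/v)^v$ sign patterns in $\{\pm1\}^P$.

**Random sign matrices** [27]. Let $\mathbf S$ be a symmetric $r\times r$ matrix with zero diagonal and independent uniform signs above it. For an absolute constant $c_0$ and all $u>0$,
$$\Pr[\|\mathbf S\|>c_0(\sqrt r+u)]\le4e^{-u^2}.$$

**Finite geometries** [28]. For every prime power $q$, there is a projective plane with $N=q^2+q+1$ and a generalized quadrangle with $N=(q+1)(q^2+1)$. Each has $N$ points and $N$ lines, with $q+1$ points per line. In the plane, two points lie on exactly one line. In the quadrangle, two points lie on at most one line, and three pairwise collinear points lie on a common line.

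## 2 Proof of results in paper

### Section 4

**Proof of Proposition 4.1.** (a) Let $T$ attain $\alpha_k$. Let $\mathbf x$ have independent uniform signs on $T$ and vanish elsewhere. Then $\mathbf x$ is $k$-smooth, $\|\mathbf x\|_1=|T|$, and $\mathbb E[\mathbf x^\top\mathbf K\mathbf x]=|T|$ for every $\mathbf K\in\mathcal E_n$. Apply (2).

(b) Every labelling of this $T$ must be separable, so its embedded vectors are linearly independent. This proves the lower bound.

For the upper bound, take an optimal embedding $\mathbf U$, write $\mu=\mu_k(G)$, and let
$$\Sigma=\{\mathbf U\mathbf x/\|\mathbf U\mathbf x\|_2:\ \mathbf x\text{ is }k\text{-smooth}\}.$$
This set is compact, and (2) gives
$$\mathbb E\max_{\mathbf v\in\Sigma}\mathbf g^\top\mathbf v\le\sqrt\mu\ \mathbb E\max_i|\mathbf g^\top\mathbf u_i|\le\sqrt{2\mu\ln(2n)}.$$
Take $D=\lceil2\mu\ln(2n)\rceil+1$. Since $D/\sqrt{D+1}>\sqrt{D-1}$, Gordon's inequality gives a matrix $\Gamma$ with $\Gamma\mathbf U\mathbf x\ne0$ for all $k$-smooth $\mathbf x$. For each $k$-smooth task, the origin therefore lies outside $\mathrm{conv}\{y_i\Gamma\mathbf u_i:i\in T\}$. So the task is strictly separable in $\mathbb R^D$.

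(c) If $\mathbf K\in\mathcal K(G)$ and $\mathbf x$ is $1$-smooth, then $\mathbf x^\top\mathbf K\mathbf x=|\mathbf x|^\top\mathbf K|\mathbf x|$. Every nonzero nonnegative vector is $1$-smooth. Hence $\mu_1(\mathbf K)=2\omega(\mathbf K,\mathbf 1_n)$, and minimizing over $\mathcal K(G)$ gives $\vartheta(G)$. $\square$

### Section 5

**Proof of Corollary 5.2.** Take a graph $F$ from [16], and let $G$ be two disjoint copies of $F$. Then $\alpha(G)=n^{o(1)}$ and $\vartheta(G)\ge\vartheta(F)=n^{1-o(1)}$. Theorem 5.1 gives
$$\mu_k(\mathbf K_{clip})\le(6k+\sqrt n)\,\alpha(G)=n^{1/2+o(1)}.$$
Label one copy $+1$ and the other $-1$. Every $\mathbf K\in\mathcal K(G)$ is block diagonal, so $2\omega(\mathbf K,\mathbf y)=2\omega(\mathbf K,\mathbf 1_n)\ge\vartheta(G)$. $\square$

**Proof of Theorem 5.4.** Use the projective plane for (a) and the generalized quadrangle for (b), and put $s=q+1$. For each line $\ell$, independently, let $\sigma_\ell\in\{0,\pm1\}^N$ have independent uniform signs on $\ell$ and zeros elsewhere.

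Two distinct points are *non-adjacent* if they receive opposite signs on a common line, and adjacent otherwise. Each $\sigma_\ell$ is then $1$-smooth, hence $k$-smooth for all $k$. We show that each of the three required properties holds with probability $1-o(1)$.

*Step 1: Margin.* Fix $\mathbf z\in\{\pm1\}^N$. The variables $\sigma_\ell^\top\mathbf z$ are independent sums of $s$ uniform signs. With $g$ a standard Gaussian,
$$\mathbb E\,e^{(\sigma_\ell^\top\mathbf z)^2/(4s)}=\mathbb E\,e^{g\,\sigma_\ell^\top\mathbf z/\sqrt{2s}}\le\mathbb E\,e^{g^2/4}=\sqrt2.$$
By Markov's inequality and a union bound, $\sum_\ell(\sigma_\ell^\top\mathbf z)^2\le8sN$ for all $\mathbf z$, except with probability $(2^{3/2}e^{-2})^N=o(1)$.

The $\pi/2$ theorem now gives $\sum_\ell\sigma_\ell^\top\mathbf K\sigma_\ell\le4\pi sN$ for every $\mathbf K\in\mathcal E_N$. Thus each $\mathbf K$ has a line with $\sigma_\ell^\top\mathbf K\sigma_\ell\le4\pi s$. Since $\|\sigma_\ell\|_1=s$, we obtain $\mu_k\ge s/(4\pi)$.

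Given a kernel on $c$ disjoint copies, choose such a line in each copy and add their vectors with independent uniform signs. The sum $\mathbf x$ is $1$-smooth, with $\|\mathbf x\|_1=cs$ and $\mathbb E[\mathbf x^\top\mathbf K\mathbf x]\le4\pi cs$. Hence $\mu_k\ge cs/(4\pi)$.

*Step 2: Dimension.* We count sign patterns, as in [9]. Let $D=\lfloor s/40\rfloor$. If $\dim_k\le D$, then the $P=Ns$ random signs are a sign pattern of the polynomials $\mathbf w_\ell^\top\mathbf u_i$, for $i\in\ell$. These involve $v=2ND\le P/20$ variables.

Warren's bound is increasing in $v$ in this range, so there are at most $(160e)^{P/20}\le2^{P/2}$ such patterns. The event therefore has probability at most $2^{-P/2}$. Outside it, $\dim_k>s/40$.

*Step 3: Independence numbers.* In the quadrangle, an independent triple would lie on one line and have pairwise opposite signs. This is impossible, so $\alpha\le2$.

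In the plane, fix a set $T$ of $t\ge1+144\ln N$ points. We show that it spans at least $\binom t2/6$ edges, except with probability $N^{-2t}$.

Every collinear triple contains an edge. So on a line with at least three points of $T$, at least a third of their pairs are edges. If such lines carry at least half the pairs of $T$, the claim follows.

Otherwise, $R\ge\binom t2/2$ pairs lie on lines with exactly two points of $T$. These pairs are edges independently with probability $1/2$. By Hoeffding's inequality, fewer than $R/3$ are edges with probability at most
$$e^{-R/18}\le e^{-t(t-1)/72}\le N^{-2t}.$$

A union bound shows that, with probability $1-o(1)$, every such $T$ has average degree at least $(t-1)/6$. Hence $\alpha_k\le6k+144\ln N$ for all $k$, and $d\ge(N-1)/6$.

Finally, $s\ge\sqrt N$ in the plane and $s\ge N^{1/3}$ in the quadrangle. $\square$

**Proof of Theorem 5.5(a).** For both values of $k$, Theorem 5.1 gives $\alpha\le\mu_k\le13\sqrt n\,\alpha$. An $n^{1/2-\varepsilon}$-approximation of $\mu_k$ would approximate $\alpha$ within $O(n^{1-\varepsilon})$, which is NP-hard [21]. $\square$

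For part (b), define the *signed planted model* as follows. Fix $\mathbf x\in\{0,\pm1\}^n$ with support $C$. Two vertices of $C$ are adjacent exactly when their signs agree. All other pairs are edges independently with probability $1/2$.

**Claim 1.** Let $L=\lceil3\log_2n\rceil$. In the signed planted model, $\mu_1(G)\le3(1+8L)$ with probability $1-o(1)$.

*Proof.* Except with probability $n^{2L}2^{-L^2}=o(1)$, there is an edge between any two disjoint $L$-sets of which one avoids $C$. Assume this, and let $\mathbf z$ be $1$-smooth.

If both sign classes of $\mathbf z$ have at least $L$ vertices, then each has fewer than $L$ vertices outside $C$. Their parts inside $C$ are nonempty and have no edges between them. So $\mathbf x$ is constant on each part, with opposite values.

Thus, whether or not one class is smaller than $L$, some $\mathbf w\in\{\pm\mathbf 1,\pm\mathbf x\}$ equals the sign of $\mathbf z$ on all but $2L$ vertices of its support. Therefore
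$$\|\mathbf z\|_1^2\le\big(|\mathbf w^\top\mathbf z|+2\sqrt{2L}\,\|\mathbf z\|_2\big)^2\le(1+8L)\big((\mathbf w^\top\mathbf z)^2+\|\mathbf z\|_2^2\big).$$
The kernel $\frac13\big(\mathbf I+\mathbf 1\mathbf 1^\top+\mathbf x\mathbf x^\top+\mathrm{diag}(1-x_i^2)\big)$ proves the claim. $\square$

**Proof of Theorem 5.5(b).** We hide the input in a larger random graph, a device also used in [29]. Suppose the algorithm exists. Let $F$ be a planted clique instance on $N$ vertices, with clique size $s=\lfloor N^{1/2-\varepsilon/2}\rfloor$. Set
$$n=N^2,\qquad t=3(1+8L)\,n^{1/4-\varepsilon},\qquad r=\lfloor s^2/\ln^2N\rfloor,\qquad\gamma=\frac1{10t}.$$
Then $t=o(s)$, $Nt^2=o(r^2)$ and $r=o(N)$.

*Step 1: The test.* Give the vertices of $F$ independent uniform signs, and flip the adjacency of every oppositely signed pair. This preserves the null distribution and turns the planted distribution into the signed planted model. We keep the name $F$ for the result.

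Pad $F$ to $n$ vertices with uniformly random edges, permute the vertices randomly, and run the algorithm. Restrict its output to the vertices of $F$. Let $\hat{\mathbf K}$ be the average of $N$ independent repetitions on the same $F$.

*Flag* a pair $\{u,v\}$ if $\hat K_{uv}$ differs by more than $\gamma$ from the median off-diagonal entry. Answer "planted" if more than $r^2/2$ pairs are flagged.

Otherwise, let $R_0$ be the set of vertices in more than $r$ flagged pairs. For $u\notin R_0$, let $R_u$ be its set of flagged partners. All these sets have size at most $r$. Let $\mathbf S$ be the $\pm1$ adjacency matrix of $F$, with zero diagonal. Answer "planted" if the restriction of $\mathbf S$ to one of these sets has norm at least $s/200$, and "null" otherwise.

*Step 2: Variance.* In the planted case, condition on $C$ and $\mathbf x$. We claim that $\mathrm{Var}(\hat K_{uv})=O(1/N)$ for all pairs in the null case, and for all pairs inside $C$ in the planted case. Put $Z=\{u,v\}$ in the first case and $Z=C$ in the second.

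Let $\varphi$ be the output entry $K_{uv}$, averaged over the permutation and the algorithm's coins. It is a function of the random edge bits of the padded graph. It is bounded by $1$ in absolute value and invariant under permutations of the vertices outside $Z$.

Conditioning on $F$ keeps exactly the Fourier–Walsh terms whose edge sets lie inside $F$. If an edge set touches a vertex outside $Z$, at most an $N/n=1/N$ fraction of its orbit lies inside $F$. By Parseval's identity, these terms contribute at most $1/N$ to $\mathrm{Var}(\mathbb E[\varphi\mid F])$.

In the planted case there are no other nonconstant terms. In the null case the only other one is the bit $uv$. Let $\mathbf S'$ be the $\pm1$ adjacency matrix of the padded graph. By symmetry, the coefficient of this bit has absolute value
$$\frac{|\mathbb E\,\mathrm{tr}(\mathbf K\mathbf S')|}{n(n-1)}\le\frac{\mathbb E\|\mathbf S'\|}{n-1}=O(n^{-1/2}).$$
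Using $N$ repetitions in place of the conditional expectation adds at most $1/N$ to the variance. This proves the claim.

Call such a pair *deviant* if $|\hat K_{uv}-\mathbb E\hat K_{uv}|>\gamma/2$. By Chebyshev's inequality, each is deviant with probability $O(t^2/N)=o(1)$.

*Step 3: Null case.* All pairs have the same mean, and with high probability only $o(r^2)$ are deviant. The median is then within $\gamma/2$ of that mean, so only deviant pairs are flagged.

By the tail bound for sign matrices and a union bound, with high probability every principal submatrix of $\mathbf S$ of order at most $r$ has norm $O(\sqrt{r\ln N})=o(s)$. The test answers "null".

*Step 4: Planted case.* With high probability, both sign classes $C_\pm$ have size at least $s/3$. Condition on such a choice. The vector
$$\mathbf z=\mathbf 1_{C_+}/|C_+|-\mathbf 1_{C_-}/|C_-|$$
is $1$-smooth, with $\|\mathbf z\|_1=2$. By Claim 1, one run gives $\mathbf z^\top\mathbf K\mathbf z\ge4/t$ with probability at least $1/2$. The form is always nonnegative, so its expectation is at least $2/t$.

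Let $a_{++},a_{--},a_{+-}$ be the means of $K_{uv}$ for the three types of distinct pairs in $C$. Separating the diagonal terms gives
$$a_{++}+a_{--}-2a_{+-}\ge\frac2t-\frac{12}s\ge\frac1t.$$
Two of these means differ by at least $5\gamma$. One of them is therefore at distance at least $2.5\gamma$ from the median, and every non-deviant pair of that type is flagged. Each type has at least $s^2/20$ pairs, and with high probability $o(s^2)$ pairs in $C$ are deviant. So at least $s^2/25$ pairs in $C$ are flagged.

Suppose the test has not already answered "planted". If $|R_0\cap C|<s/100$, then at least $3s^2/100$ flagged pairs lie in $C\setminus R_0$, and some $R_u$ contains at least $s/100$ vertices of $C$. In either case, one of the tested sets contains at least $s/100$ vertices of $C$. On those vertices $\mathbf S$ equals $\mathbf x\mathbf x^\top-\mathbf I$, whose norm is at least $s/100-1\ge s/200$. The test answers "planted".

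The test runs in polynomial time and errs with probability $o(1)$, contradicting the conjecture. $\square$

### Section 7

**Proof of Theorem 7.1.** Inequality (4) remains valid when $\rho$ is increased. With $\rho=7k_l/2$, it gives $\mathbf K^{(l)}\in\mathcal E_n$ and
$$\mathbf K^{(l)}\succeq\tfrac27\big(\mathbf A^{(l)}/k_l+3\mathbf I\big).$$
Averaging yields $\mathbf K_\eta\succeq\frac27(\mathbf W_\eta+3\mathbf I)$. If the signs of $\mathbf x$ form an $\eta$-smooth task, Lemma 4.2 with $s=1$ gives
$$\mathbf x^\top\mathbf K_\eta\mathbf x\ge\frac{\|\mathbf x\|_1^2}{7a(\mathbf W_\eta)}.$$
Since $\eta$-smoothness is preserved when $T$ shrinks, the upper bound follows as in (2).

Every labelling of a set attaining $a(\mathbf W_\eta)$ is $\eta$-smooth. The random-sign argument of Proposition 4.1(a) then gives the lower bound. $\square$
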